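# Exponential Lower Bounds for Bias Certification via Mixed-Integer Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for intersectional bias should be able to certify that no subgroup has a large discrepancy between two samples. The Maximum Subgroup Discrepancy (MSD) of Němeček et al. needs a number of samples linear in the number $d$ of protected attributes, and it is evaluated by mixed-integer optimization (MIO). One may hope that a better formulation, a better branching rule, or a more tractable distance would make the computation efficient too.

We rule this out unconditionally in a broad model of solvers. For each $\gamma\in(0,1/2]$ there is $c>0$ such that, for $d^{1/c}\le N\le 2^{cd}$, some population has the following property. Given two samples of size $N$ from that same population, certifying $\mathrm{MSD}\le N^{-\gamma}$ requires $2^{cd}$ branch-and-bound leaves with high probability. This holds for every linear or semidefinite formulation of size at most $2^{cd}$ with $p$ integer variables, where $(p+1)d\le N^c$. The constraints may depend arbitrarily on the pooled records, and on the sample labels through $N^c$ bits. Branching on the integer variables is unrestricted and may use all the data. The bound is optimal up to the constant $c$. Consequently, within this model, polynomial work and a polynomial convergence rate together force sample complexity $2^{\Omega(d)}$.

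## 1 Introduction

Legislation such as the AI Act [13] requires that training data be examined for bias. An examination can end in two ways. If the auditor finds a disadvantaged subgroup, its description is the evidence. If the auditor reports that there is none, the evidence has to account for exponentially many subgroups. This paper concerns the cost of the second kind of evidence.

Němeček, Kozdoba, Kryvoviaz, Pevný, and Mareček [21] treat bias detection as a two-sample problem. Their distance, MSD, is the largest difference in the weight that two distributions give to a conjunction of protected attributes. Unlike the Total Variation and Wasserstein distances, it can be estimated with error $O(\sqrt{d/N})$ from $N$ samples. They evaluate it by an MIO formulation with $d+1$ binary variables. A solver that closes the optimality gap then certifies a bound for all subgroups at once. Their first experimental question is whether this can be efficient, and on census data with up to 14 categorical attributes it usually is.

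There are three natural ways to try to scale this approach: (1) strengthen the formulation, for instance by auxiliary variables and semidefinite constraints, (2) improve the search, and (3) replace MSD by a larger distance that is easier to compute and still has low sample complexity.

NP-hardness of MSD does not exclude these possibilities on fair data. It concerns adversarial inputs, and it says nothing about a different distance. Unconditional lower bounds in optimization address the formulation and the search separately; see Table 1. The difficulty in combining them is that the solver builds its search tree after seeing the objective. Different inputs produce different trees, so there is no single relaxation to analyze.

**Table 1.** Scope of unconditional lower bounds.

| Reference | Formulation | Branching | Quantity bounded |
|---|---|---|---|
| [10, 11, 15] | A specific linear program | General disjunctions | Tree size |
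| [9, 26] | Any small linear program | Not considered | Number of integer variables |
| [19, 20, 25] | Any semidefinite program | None | Formulation size |
| This work | Any semidefinite program within the limits of Theorem 3.1 | Any convex cover, chosen after seeing the objective | Number of leaves |

In this paper, we **(i)** define a notion of certificate that includes convex relaxations, branch-and-bound with general disjunctions, and Benders decomposition. We **(ii)** prove that, within the limits stated in the abstract, certificates for fair data need $2^{\Omega(d)}$ pieces. To our knowledge, this is the first exponential lower bound on branch-and-bound trees that allows both an arbitrary extended formulation and polynomially many integer variables. We **(iii)** deduce that any distance dominating MSD has sample complexity $2^{\Omega(d)}$ if it converges at a polynomial rate and is computable with polynomial resources in this model. Finally, we **(iv)** apply the bound to the formulation of [21] and its strengthenings.

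### 1.1 Problem description

Records are points of $\{0,1\}^d$, and all $d$ attributes are protected. A *subgroup* $S$ is a conjunction of literals, with indicator $\chi_S$. We are given two samples of $N$ records each, with empirical distributions $\hat\mu$ and $\hat\nu$. Put
$$
\delta(f)=\hat\mu(f)-\hat\nu(f),\qquad \mathrm{MSD}(\hat\mu,\hat\nu)=\max_S|\delta(\chi_S)|.
$$
The *pooled dataset* $\mathcal D$ is the multiset of all $2N$ records. The *labels* say which sample each record came from. We write $\mathbb R^{\mathcal D}$ for the real functions on the points that occur in $\mathcal D$.

A convex set has *size* at most $R$ if it is an affine image of
$$
\{u: M(u)\succeq 0,\ Eu=e\},
$$
where $M$ is an affine map into the symmetric $R\times R$ matrices. The numbers of variables and equations are unrestricted. A linear program with $R$ inequalities is the case of diagonal $M$.

A *relaxation with $p$ integer variables* is a convex set $\mathcal R\subseteq\mathbb R^{\mathcal D}\times\mathbb R^p$, together with a family of subgroups that it *represents*. Each represented subgroup $S$ comes with a designated vector $z_S\in\mathbb Z^p$ such that $(\chi_S,z_S)\in\mathcal R$. Other integer points are allowed, so the program may compute a distance larger than MSD.

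An *$(R,p,a)$-scheme* assigns to every pooled dataset a list of at most $2^a$ relaxations, each of size at most $R$ and with at most $p$ integer variables. The assignment need not be computable. The main case is $a=0$, a single formulation in which the labels enter only through the objective $\delta$. A longer list lets the solver adapt its constraints to the labels using $a$ bits.

**Definition 1.1 (Certificate).** A *piece* consists of a relaxation $\mathcal R$ from the list and a convex set $\mathcal Z$ in the space of its integer variables. The piece *covers* $S$ if $\mathcal R$ represents $S$ and $z_S\in\mathcal Z$. It is *safe at level $\varepsilon$* if
$$
\delta(f)\le\varepsilon\quad\text{for all }(f,z)\in\mathcal R\text{ with }z\in\mathcal Z .
$$
A *certificate at level $\varepsilon$* is a collection of safe pieces that covers every conjunction of unnegated attributes containing at least $\sqrt N$ records.

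The pieces may depend arbitrarily on the labels. We ask for only one sign of the discrepancy and only some of the subgroups, which makes the lower bound stronger. The following methods produce certificates.

- **Convex distances.** Suppose a function class contains the subgroup indicators, and the convex hull of its restriction to $\mathcal D$ has size $R$. This hull is a single piece with $p=0$. It is safe at the level of the distance defined by the class.
- **Branch-and-bound.** The leaves of a tree proving the bound $\varepsilon$ are safe pieces. The tree may use any linear disjunctions in $z$. Any number of cuts in $z$ that are valid for the integer points of a node can be absorbed into the sets $\mathcal Z$.
- **Benders decomposition.** Each optimality cut is an affine upper bound $\ell(z)$ on the value of the continuous subproblem. At termination, the halfspaces $\{\ell\le\varepsilon\}$ form a certificate. Solving the master problem costs nothing in this count.
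- **Further binary variables and cuts.** Fixing up to $D$ of $p'$ additional binary variables at each leaf costs $a\le D\log_2(2p'+1)$. Selecting up to $D$ cuts at each leaf from a label-independent pool of $M$ inequalities costs $a\le D\log_2(M+1)$.

Section 2 reviews related work. Section 3 states the lower bound and its consequences. Section 4 analyzes a single convex set, Section 5 extends the analysis to certificates, and Section 6 concludes.

## 2 Background and Related work

### 2.1 Distances on Measure Spaces

An integral probability metric has the form $\sup_{f\in\mathcal F}|\mu(f)-\nu(f)|$. It dominates MSD whenever $\mathcal F$ contains the subgroup indicators. Total Variation and the Wasserstein-1 distance for the Hamming metric are examples, and small linear programs compute both on samples. Maximum Mean Discrepancy is a semidefinite example, once its kernel is scaled so that the unit ball contains the indicators. Bun, Desai, and Ferreira Pinto [8] study the sample complexity of testing with respect to general classes $\mathcal F$. Our concern is how sample complexity trades against the size of the optimization problem.

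### 2.2 Subgroup Fairness and Learning Conjunctions

Kearns et al. [18] relate subgroup auditing to agnostic learning, and Němeček et al. [22] relate MSD to statistical parity for subgroups. At constant accuracy, conjunctions can be learned agnostically in subexponential time [12, 17]. The exponents in those bounds grow as the error decreases. We consider errors that decrease as a power of $N$, as the statistical error of MSD does. Our population uses the familiar correlation between conjunctions and parities, which also underlies Feldman's statistical query lower bound [14].

### 2.3 Extended formulations

Yannakakis [28] and Gouveia, Parrilo, and Thomas [16] connect small relaxations to factorizations of slack matrices. Lee, Raghavendra, and Steurer [20] proved superpolynomial lower bounds for general semidefinite relaxations. Brown-Cohen and Raghavendra [7] proved lower bounds for linear relaxations on random constraint satisfaction instances.

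Kothari and Lin [19] recently obtained nearly exponential semidefinite bounds by applying noise to the factors. An OpenAI preprint [24] proves an exponential bound for matching. Pelleriti and Pokutta [25] obtain exponential bounds by evaluating a truncated noise operator on strings of bounded independence.

Section 4 follows the strategy of [19, 25], and these two ideas are theirs. We need a version that tolerates keeping only an exponentially small fraction of the solutions, with an error that falls by a power of $N$ per degree. We give a self-contained proof through a two-point trace inequality.

### 2.4 Mixed-integer optimization

Dadush and Tiwari [10], Dey, Dubey, and Molinaro [11], and Gläser and Pfetsch [15] bound the size of trees with general disjunctions for specific formulations. Cevallos, Weltge, and Zenklusen [9] and Schade, Sinha, and Weltge [26] allow arbitrary linear formulations and show that many integer variables are needed. That does not bound the search in a formulation which has enough of them, as the formulation of [21] does.

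The step that lets us treat formulation and search together is Lemma 5.2. It replaces a leaf by a slice that has a short description and retains a scaled copy of every solution in the leaf. The slice comes from a simplex of maximum volume, as in the barycentric spanners of Awerbuch and Kleinberg [1].

## 3 The Cost of Certification

**Theorem 3.1.** *For every $\gamma\in(0,1/2]$ there is $c>0$ with the following property. Let $d\ge2$ and*
$$
(p+1)d\le N^c,\qquad a\le N^c,\qquad N\le 2^{cd},\qquad R\le 2^{cd}. \tag{1}
$$
*There is a distribution $\nu$ on $\{0,1\}^d$, depending only on $d,N,\gamma$, such that the following holds for every $(R,p,a)$-scheme. If both samples are drawn independently from $\nu$, then with probability at least $1-2/N$, every certificate at level $N^{-\gamma}$ has at least $2^{cd}$ pieces.*

In words, the data are fair, the true discrepancy is $O(\sqrt{d/N})$, and the solver is asked only for a bound as loose as $N^{-0.01}$. It still needs an exponential formulation or an exponential search, already for $N$ polynomial in $d$. Enumerating the subgroups takes at most $3^d$ pieces, so the order of the exponent is optimal.

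Some bounds on $p$ and $a$ are necessary. If $z=f$, the halfspace $\{\delta(z)\le\varepsilon\}$ is a one-piece certificate whenever $\mathrm{MSD}\le\varepsilon$. If $a=2N$, that inequality can be written into the relaxation itself.

### 3.1 Sample Complexity

**Corollary 3.2.** *Fix $C\ge1$ and $\kappa\in(0,1]$. Consider schemes with $R\le(dN)^C$ and $p,a\le d^C$. Suppose that for every distribution on $\{0,1\}^d$ and every $N\ge m$, with probability at least $1/2$, two independent samples admit a certificate at level $(m/N)^\kappa$ with at most $(dN)^C$ pieces. Then $m\ge2^{c'd}$ for all sufficiently large $d$, where $c'>0$ depends only on $C$ and $\kappa$.*

*Proof.* Take $c$ from Theorem 3.1 with $\gamma=\kappa/2$, and put $c'=c/(4C)$. Suppose $m<2^{c'd}$, and let
$$
N=\left\lceil m^2+\big((d^C+1)d\big)^{1/c}\right\rceil .
$$
Then $(m/N)^\kappa\le N^{-\gamma}$. For large $d$ we have $(dN)^C<2^{cd}$, and (1) holds. The assumed certificate therefore exists with probability at most $2/N<1/2$, a contradiction. ∎

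For example, let $\mathcal H$ be any family of sets containing the subgroups, with VC dimension $v$. The maximum discrepancy over $\mathcal H$ lies between MSD and Total Variation. On fair data it is $O(\sqrt{v/N})$ with probability at least $1/2$ [5]. If this discrepancy can be computed with the resources in Corollary 3.2, then $v=2^{\Omega(d)}$. Thus, in this model, no family of sets between the two distances has both the sample complexity of MSD and the tractability of Total Variation.

### 3.2 The MIO formulation

**Corollary 3.3.** *Let $c$ be the constant for $\gamma=1/4$, let $d$ be sufficiently large, and let $d^{3/c}\le N\le2^{cd/2}$. Draw both samples from the distribution of Theorem 3.1. With probability at least $1-3/N$, every branch-and-bound tree that solves the formulation of [21, Section 4.1], with $N_{\min}\le\sqrt N$, to additive error $N^{-1/4}/2$ has at least $2^{cd}$ leaves. The tree may use arbitrary linear disjunctions on the integer variables.*

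*Proof.* The formulation has binary variables $u\in\{0,1\}^d$ that select attributes, one binary variable $b$ for the sign, and continuous membership variables $\hat y$. Its $O(Nd)$ constraints on $(\hat y,u)$ do not depend on the labels. After equating $\hat y$ on equal records, they define a relaxation with $p=d$ that represents every subgroup required by Definition 1.1. Condition (1) holds.

For $b=0$, the largest feasible objective value at $(\hat y,u)$ is $\delta(\hat y)$. Intersecting the leaves with $\{b=0\}$ therefore gives a certificate at the level of the tree's final upper bound. By Hoeffding's inequality, the optimum exceeds $N^{-1/4}/2$ with probability at most $2\cdot3^de^{-\sqrt N/8}\le1/N$. Otherwise the final bound is at most $N^{-1/4}$, and Theorem 3.1 applies. ∎

The same proof applies after adding continuous variables and valid label-independent linear or semidefinite constraints to the description of $(\hat y,u)$, up to total size $2^{cd}$.

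## 4 A Bound for One Convex Set

Throughout, $\sigma$ is uniform on $\{\pm1\}^N$, and $\sigma^I=\prod_{i\in I}\sigma_i$. For a scalar- or matrix-valued function $F=\sum_I F_I\sigma^I$, put
$$
T_\rho F=\sum_I\rho^{|I|}F_I\sigma^I,\qquad F^{\le j}=\sum_{|I|\le j}F_I\sigma^I,\qquad \|F\|_q=\big(\mathbb E\|F(\sigma)\|_{\mathrm F}^q\big)^{1/q},
$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Bonami's inequality [23, Chapter 9] states that
$$
\|F\|_4\le3^{j/2}\|F\|_2\quad\text{if }\deg F\le j. \tag{2}
$$
The matrix case follows from the scalar case by applying the triangle inequality in $L_2$ to the sum of the squared entries.

A random string in $\{\pm1\}^N$ is *$t$-wise uniform* if every nonconstant monomial of degree at most $t$ has mean zero. Polynomials of degree at most $t$ then have the same mean as under the uniform distribution.

### 4.1 Factorization

The first lemma is standard [6, 16].

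**Lemma 4.1.** *Let $\mathcal K$ have size at most $r-1$. Let $v_y$ be finitely many points of $\mathcal K$, and let $\ell_\sigma$ be finitely many affine functions, nonnegative on $\mathcal K$, with $\ell_\sigma(v_y)\le2$. There are positive semidefinite $r\times r$ matrices such that*
$$
\ell_\sigma(v_y)=\operatorname{tr}(P_\sigma Q_y),\qquad \operatorname{tr}P_\sigma\le r,\qquad \operatorname{tr}Q_y\le2 .
$$

*Proof.* Restrict $u$ to the affine hull of the feasible set, and let $u_0$ be a relative interior point. The range of every $M(u)$ lies in that of $M(u_0)$. After compressing to this range, the program is strictly feasible. Conic duality [2] then writes $\ell_\sigma$, as a function of $u$, in the form $\operatorname{tr}(P'_\sigma M(u))+c_\sigma$ with $P'_\sigma\succeq0$ and $c_\sigma\ge0$. Take $P_\sigma=P'_\sigma\oplus c_\sigma$ and $Q_y=M(u_y)\oplus1$, where $u_y$ is a feasible preimage of $v_y$.

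To obtain the trace bounds, compress all matrices to the span of the ranges of the $P_\sigma$. Let $\bar P$ maximize the determinant over their convex hull. First-order optimality gives $\operatorname{tr}(\bar P^{-1}P_\sigma)\le r$, and convexity gives $\operatorname{tr}(\bar PQ_y)\le2$. Replace $P_\sigma$ by $\bar P^{-1/2}P_\sigma\bar P^{-1/2}$ and $Q_y$ by $\bar P^{1/2}Q_y\bar P^{1/2}$, and pad with zeros. ∎

### 4.2 Smoothing

The following two-point inequality is proved in Appendix A.

**Lemma 4.2.** *Let $\beta,\rho\in(0,1/2]$, $w=\beta/(48\rho)$, and $\Phi(X)=\operatorname{tr}X^{1+\beta}$. Suppose $A\pm D\succeq0$. Define symmetric matrices $B_0,B_1$ by $B_0\pm B_1=(A\pm\rho D)^{1/2}$. Then*
$$
\Phi(B_0^2+wB_1^2)\le\tfrac12\big(\Phi(A+D)+\Phi(A-D)\big).
$$

**Lemma 4.3.** *Let $\beta\in(0,1/2]$, $N^\beta\ge729$, $\rho=\beta N^{-2\beta}/48$, and $J\ge1$. Let $P$ map $\{\pm1\}^N$ to positive semidefinite $r\times r$ matrices of trace at most $r$. There is a function $Z$ of degree at most $2J$, positive semidefinite at every point of the cube, with*
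$$
\big\|(T_\rho P)^{\le2J}-Z\big\|_2\le2r^2N^{-\beta J/4}.
$$

In words, after noise is applied, truncating the degree nearly preserves positivity.

*Proof.* Here $w=N^{2\beta}$. We eliminate one coordinate at a time, starting from $P_0=P$. Given $P_{i-1}(\sigma_i,\dots,\sigma_N)$, fix $\sigma_{i+1},\dots,\sigma_N$ and write its two values as $A\pm D$. With $B_0,B_1$ from Lemma 4.2, define
$$
W=\begin{pmatrix}B_0&\sqrt w\,B_1\end{pmatrix},\qquad P_i(\sigma_{i+1},\dots,\sigma_N)=W^{\top}W .
$$
The nonzero eigenvalues of $P_i$ are those of $WW^\top=B_0^2+wB_1^2$. Hence $\mathbb E\Phi(P_i)\le\mathbb E\Phi(P_{i-1})$. Moreover, for
$$
U_i=\begin{pmatrix}\mathrm{Id}\\ \sigma_iw^{-1/2}\,\mathrm{Id}\end{pmatrix}
$$
we have $U_i^\top P_iU_i=A+\sigma_i\rho D$. This is $P_{i-1}$ with noise applied to coordinate $i$.

After $N$ steps we obtain a constant matrix $\Gamma\succeq0$ with $\Phi(\Gamma)\le r^{1+\beta}$. Noise on later coordinates commutes with multiplication by $U_i$, so
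$$
T_\rho P=B^\top B,\qquad B=\Gamma^{1/2}U_N\cdots U_1 .
$$
The matrix $U_N\cdots U_1$ is a column of blocks $w^{-|I|/2}\sigma^I\mathrm{Id}_r$, indexed by $I\subseteq[N]$. Let $\Pi_j$ project onto the blocks with $|I|=j$. Its rank is at most $rN^j$. Hölder's inequality for traces bounds the Fourier coefficients of $B$ by
$$
\sum_{|I|=j}\|B_I\|_{\mathrm F}^2=w^{-j}\operatorname{tr}(\Pi_j\Gamma)\le w^{-j}(rN^j)^{\beta/(1+\beta)}\,r\le r^2N^{-\beta j}.
$$
Put $B'=B^{\le J}$ and $B''=B-B'$. Summing over $j>J$ gives $\|B''\|_2\le rN^{-\beta J/2}$.

Let $Z=B'^\top B'$ and $F=T_\rho P-Z=B^\top B''+B''^\top B'$. Since $\|B(\sigma)\|_{\mathrm F}^2=\operatorname{tr}T_\rho P(\sigma)\le r$, Hölder's inequality and (2) give
$$
\|F\|_{4/3}\le(\|B\|_4+\|B'\|_4)\|B''\|_2\le2\cdot3^{J/2}r^{3/2}N^{-\beta J/2}.
$$
They also give
$$
\|F^{\le2J}\|_2^2=\mathbb E\langle F^{\le2J},F\rangle\le3^J\|F^{\le2J}\|_2\|F\|_{4/3}.
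$$
Finally, $F^{\le2J}=(T_\rho P)^{\le2J}-Z$ and $27\le N^{\beta/2}$, which proves the claim. ∎

### 4.3 Sets that contain many solutions

**Proposition 4.4.** *Let $\beta,N,\rho,J$ be as in Lemma 4.3. Let $\mathcal K\subseteq[-1/N,1/N]^N$ have size at most $r-1$, and put $h(\sigma)=\sup_{v\in\mathcal K}\langle\sigma,v\rangle$. Let $y$ be uniform on a finite set $Y$, and suppose that $g(y)\in\{\pm1\}^N$ is $4J$-wise uniform. Let $A\subseteq Y$ have density at least $\alpha>0$, and let $v_y\in\mathcal K$ for $y\in A$. Then for every $\theta\in[0,1]$,*
$$
\rho\,\mathbb E_{y\in A}\langle g(y),v_y\rangle\le\theta+\alpha^{-1/2}\Big(\Pr[h(\sigma)>\theta]^{1/2}+4r^2N^{-\beta J/4}\Big).
$$

*Proof.* Put $\varphi=\max(h,\theta)\le1$. Apply Lemma 4.1 to $\ell_\sigma(v)=\varphi(\sigma)-\langle\sigma,v\rangle$, which gives
$$
\operatorname{tr}(P_\sigma Q_y)=\varphi(\sigma)-\langle\sigma,v_y\rangle .
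$$
Let $P^\flat=(T_\rho P)^{\le2J}$ and $e=(T_\rho(\varphi-\theta))^{\le2J}$. For fixed $y$, apply noise and truncation to both sides as functions of $\sigma$, and evaluate at $g(y)$:
$$
\operatorname{tr}\big(P^\flat(g(y))Q_y\big)=\theta+e(g(y))-\rho\langle g(y),v_y\rangle .
$$
Take $Z$ from Lemma 4.3. Since $\operatorname{tr}(Z(g(y))Q_y)\ge0$ and $\|Q_y\|_{\mathrm F}\le2$,
$$
\rho\langle g(y),v_y\rangle\le\theta+|e(g(y))|+2\|(P^\flat-Z)(g(y))\|_{\mathrm F}.
$$
Both $e^2$ and $\|P^\flat-Z\|_{\mathrm F}^2$ have degree at most $4J$. Their means at $g(y)$, over all of $Y$, therefore equal their means on the cube. By Cauchy–Schwarz, the last two terms together have mean at most $\alpha^{-1/2}(\|e\|_2+2\|P^\flat-Z\|_2)$ over $A$. The claim follows from Lemma 4.3 and $\|e\|_2\le\|\varphi-\theta\|_2\le\Pr[h>\theta]^{1/2}$. ∎

## 5 From Convex Sets to Certificates

We now prove Theorem 3.1. Set
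$$
\beta=\frac\gamma8,\quad K=\lceil2^{8/\beta}\rceil,\quad k=\lfloor\beta\log_2N\rfloor,\quad b=\Big\lfloor\frac d{2k}\Big\rfloor,\quad J=\Big\lfloor\frac b{4K}\Big\rfloor .
$$
We take $c\le\min\{\beta,1/(1024K)\}$. Condition (1) implies $N\ge2^{1/c}$. By decreasing $c$, we may therefore assume that $N$ exceeds any given constant depending on $\gamma$. In particular, $k\ge(\beta/2)\log_2N$ and $N^\beta\ge729$. Also $k\le\beta cd\le d/(16K)$, so $b\ge8K$ and $J\ge1$. These choices give
$$
2^k\le N^\beta,\qquad K^k\ge N^4,\qquad 4J\le\frac bK\le d,\qquad kJ\ge\frac d{32K}. \tag{3}
$$

### 5.1 The population

An individual has $k$ independent categorical features. Feature $j$ takes a uniform value $(t_j,s_j)\in[b]\times\{\pm1\}$. For each triple $(j,t,s)$ there is a binary attribute, equal to $0$ if feature $j$ has the value $(t,s)$ and to $1$ otherwise. The remaining $d-2kb$ attributes equal $1$. This defines $\nu$.

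For $y\in Y=\{\pm1\}^{k\times b}$, let $S_y$ be the conjunction of the attributes $(j,t,-y_{j,t})$ over all $j$ and $t$. Write $\chi_y$ for its indicator, and define an accompanying parity $F_y$. Explicitly,
$$
\chi_y(x)=\prod_{j=1}^k\mathbf 1[s_j=y_{j,t_j}],\qquad F_y(x)=\prod_{j=1}^ks_jy_{j,t_j}.
$$
For every $y$ we have $\nu(\chi_y)=2^{-k}$, $\nu(F_y)=0$, and $F_y=1$ on $S_y$.

We generate the samples in two stages. First draw $x_1,x_1',\dots,x_N,x_N'$ independently from $\nu$. Then draw $\sigma\in\{\pm1\}^N$. If $\sigma_i=1$, put $x_i$ in the first sample and $x_i'$ in the second, and otherwise do the reverse. The samples have the required distribution, and the list of relaxations does not depend on $\sigma$. Define
$$
v(f)_i=\frac{f(x_i)-f(x_i')}N,\qquad g(y)_i=F_y(x_i).
$$
The objective is then $\delta(f)=\langle\sigma,v(f)\rangle$.

**Lemma 5.1.** *With probability at least $1-1/N$ over the first stage:*

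*(a) $g(y)$ is $4J$-wise uniform when $y$ is uniform on $Y$;*

*(b) $\langle g(y),v(\chi_y)\rangle\ge2^{-k-1}$ for every $y\in Y$.*

*Proof.* For a nonempty $I\subseteq[N]$, the product $\prod_{i\in I}g(y)_i$ has mean zero unless, for every $j$, each value of $t_j$ occurs an even number of times among the $x_i$ with $i\in I$. This requires $n=|I|$ to be even. By a union bound over pairings, it has probability at most $(n/b)^{nk/2}$. By (3), part (a) thus fails with probability at most
$$
\sum_{n=2}^{4J}N^nK^{-nk/2}\le\sum_{n\ge2}N^{-n}\le2N^{-2}.
$$
For fixed $y$, the inner product in (b) is an average of $N$ independent variables in $[-1,1]$ with mean $2^{-k}$. By Hoeffding's inequality, part (b) fails with probability at most $2^d\exp(-N^{1-2\beta}/8)\le N^{-2}$, since $d\le N^\beta$. ∎

Part (b) implies that each $S_y$ contains at least $N2^{-k-1}\ge\sqrt N$ records. A certificate must therefore cover all the subgroups $S_y$.

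### 5.2 Replacing a piece by a slice

Fix a relaxation $\mathcal R$, and write $z_y=z_{S_y}$ whenever it is defined. A *frame* is a tuple $T=(y_0,\dots,y_q)$ for which $z_{y_0},\dots,z_{y_q}$ are affinely independent. Thus $q\le p$, and there are at most $2^{(p+1)d}$ frames. Let $\bar z_T$ be the centroid of these $q+1$ points. Let $A_T$ be the set of $y$ for which $z_y$ is defined and can be written as
$$
z_y=\sum_{j=0}^q\lambda_j(y)z_{y_j},\qquad\sum_{j=0}^q\lambda_j(y)=1,\qquad|\lambda_j(y)|\le1 .
$$
Both $\bar z_T$ and $A_T$ are determined by $\mathcal R$ and $T$.

**Lemma 5.2.** *If a piece $(\mathcal R,\mathcal Z)$ covers $S_y$ for all $y$ in a nonempty set $A\subseteq Y$, then there is a frame $T$ with $\bar z_T\in\mathcal Z$ and $A\subseteq A_T$. Moreover, for every frame $T$ and every $y\in A_T$, the function*
$$
f_y=\frac1{q+1}\Big(\chi_y+\sum_{j=0}^q\big(1-\lambda_j(y)\big)\chi_{y_j}\Big) \tag{4}
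$$
*satisfies $0\le f_y\le1$ and $(f_y,\bar z_T)\in\mathcal R$.*

In words, all solutions covered by a piece survive, scaled down by a factor of at most $p+1$, in a single slice of the relaxation. That slice can be named with $(p+1)d$ bits, however the piece was found.

*Proof.* Let $q$ be the affine dimension of $\{z_y:y\in A\}$. Choose $y_0,\dots,y_q\in A$ whose points span a simplex of maximum $q$-dimensional volume. Replacing the vertex $z_{y_j}$ by $z_y$ multiplies the volume by the absolute value of the $j$th affine coordinate of $z_y$. These coordinates therefore lie in $[-1,1]$ for all $y\in A$, which is also clear for $q=0$. Hence $A\subseteq A_T$. The centroid lies in $\mathcal Z$ by convexity.

The coefficients in (4) are nonnegative and sum to $1$. The same combination of $z_y,z_{y_0},\dots,z_{y_q}$ equals $\bar z_T$. Convexity of $\mathcal R$ gives the second claim. ∎

### 5.3 Proof of Theorem 3.1

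Fix a first stage satisfying Lemma 5.1, and put $\varepsilon=N^{-\gamma}=N^{-8\beta}$. It suffices to show that at most a $1/N$ fraction of the strings $\sigma$ admit a certificate with fewer than $2^{cd}$ pieces. Suppose otherwise.

**Fixing one slice.** For each such $\sigma$, some safe piece covers at least a fraction $\alpha=2^{-cd}$ of the subgroups $S_y$. Lemma 5.2 assigns a pair $(\mathcal R,T)$ to $\sigma$. There are at most $2^{a+(p+1)d}\le2^{2N^c}$ pairs. One pair is therefore assigned to all strings in a set $\mathcal E$ with $\Pr[\mathcal E]\ge2^{-2N^c}/N$. Fix this pair, and define
$$
\mathcal K=\{v(f):(f,\bar z_T)\in\mathcal R,\ 0\le f\le1\},\qquad h(\sigma)=\sup_{v\in\mathcal K}\langle\sigma,v\rangle .
$$
The set $\mathcal K$ lies in $[-1/N,1/N]^N$ and has size at most $r-1$, where $r=R+4N+1\le2^{2cd}$. It contains $v_y=v(f_y)$ for every $y\in A_T$, and $A_T$ has density at least $\alpha$. Safety of the pieces gives $h\le\varepsilon$ on $\mathcal E$.

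**The slice is nearly safe for almost all labels.** Talagrand's convex distance inequality [27] implies that, for every $\mathcal E\subseteq\{\pm1\}^N$ and $u\ge0$,
$$
\Pr[\mathcal E]\cdot\Pr\big[\operatorname{dist}(\sigma,\operatorname{conv}\mathcal E)\ge u\big]\le e^{-u^2/16},
$$
where the distance is Euclidean. The function $h$ is convex and $N^{-1/2}$-Lipschitz on $\mathbb R^N$. Take $u=N^\beta$ and $\theta=\varepsilon+N^{\beta-1/2}\le1$. Since $\log_2N\le d\le N^c\le N^\beta$,
$$
\Pr[h>\theta]\le2^{3N^\beta}e^{-N^{2\beta}/16}\le2^{-4d}.
$$
By (3), we also have $N^{-\beta J/4}\le2^{-d/(128K)}\le2^{-8cd}$. Proposition 4.4 now gives
$$
\rho\,\mathbb E_{y\in A_T}\langle g(y),v_y\rangle\le\theta+2^{cd/2}\big(2^{-2d}+4\cdot2^{-4cd}\big)\le\theta+\frac2N. \tag{5}
$$

**The slice retains the subgroups.** Let $v$ be a fixed vector of Euclidean norm at most $N^{-1/2}$. Lemma 5.1(a) and Khintchine's inequality give $\mathbb E_{y\in Y}\langle g(y),v\rangle^{4J}\le(4J/N)^{2J}$. Therefore
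$$
\mathbb E_{y\in A_T}|\langle g(y),v\rangle|\le\alpha^{-1/(4J)}\sqrt{4J/N}\le N^{\beta-1/2}.
$$
Here we used $\alpha^{-1/(4J)}\le2^{8cKk}\le N^{\beta/2}$ and $4J\le d\le N^\beta$.

Apply this bound to each $v(\chi_{y_j})$ in (4), noting that $0\le1-\lambda_j(y)\le2$. Together with Lemma 5.1(b) and $p+1\le N^\beta$, it yields
$$
\mathbb E_{y\in A_T}\langle g(y),v_y\rangle\ge\frac{2^{-k-1}}{p+1}-2N^{\beta-1/2}\ge\frac14N^{-2\beta}. \tag{6}
$$
The last step uses $\beta\le1/16$, which implies $\beta-1/2\le-7\beta$.

Finally, $\rho=\beta N^{-2\beta}/48$. Combining (5) and (6) gives
$$
\frac\beta{192}N^{-4\beta}\le N^{-8\beta}+N^{-7\beta}+\frac2N,
$$
which is false for large $N$. This completes the proof. ∎

## 6 Conclusion

We showed that the linear sample complexity of MSD comes with an exponential cost of certification, under the conditions of Theorem 3.1. The cost arises on fair data. It remains when the formulation, the branching strategy, and the distance are all chosen freely within the model.

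The result has definite limits. It concerns a constructed population and is consistent with the good performance reported in [21] on census data. It concerns errors $N^{-\gamma}$ rather than a fixed error. It bounds certificates in the sense of Definition 1.1, and so does not apply to all algorithms. In particular, it does not cover unrestricted branching on one integer variable per record, or unlimited label-dependent cuts in the continuous variables. Whether those operations can produce short certificates remains open.

## Appendix A: Proof of Lemma 4.2

We use three standard facts [3, 4]. The map $x\mapsto x^t$ is operator monotone for $0\le t\le1$. The function $\Phi$ is convex and increasing on positive semidefinite matrices. Finally, if $X\succ0$ has eigenvalues $x_i$ and $H$ is symmetric, then in an eigenbasis of $X$,
$$
\frac{d^2}{ds^2}\operatorname{tr}(X+sH)^t\Big|_{s=0}=t\sum_{i,j}H_{ij}^2\,\frac{x_i^{t-1}-x_j^{t-1}}{x_i-x_j}, \tag{7}
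$$
where the quotient is read as a derivative when $x_i=x_j$.

Since $A\pm D\succeq0$, the matrix $D$ is supported on the range of $A$. We restrict to this range and assume $A\succ0$. Put $X(s)=A+sD$ and $\phi(s)=\Phi(X(s))$, so that $(1-|s|)A\preceq X(s)\preceq(1+|s|)A$. The gap in Jensen's inequality is
$$
G=\tfrac12\big(\phi(1)+\phi(-1)\big)-\phi(0)=\tfrac12\int_{-1}^1(1-|s|)\phi''(s)\,ds\ge\tfrac14\int_{-\rho}^{\rho}\phi''(s)\,ds . \tag{8}
$$
We must show that $\Phi(B_0^2+wB_1^2)\le\Phi(A)+G$.

**Bounding $B_1$ by the gap.** For symmetric $H$, let $\|H\|_A^2=\operatorname{tr}(H^2A^\beta)$. This defines a Euclidean norm. Let $V(s)$ be the derivative of $X(s)^{1/2}$. In an eigenbasis of $X(s)$, its entries are $D_{ij}/(\sqrt{x_i}+\sqrt{x_j})$. For $|s|\le1/2$ we have $A^\beta\preceq2X(s)^\beta$, and hence
$$
\|V(s)\|_A^2\le2\sum_{i,j}\frac{D_{ij}^2\,x_i^\beta}{(\sqrt{x_i}+\sqrt{x_j})^2}\le2\sum_{i,j}D_{ij}^2\max(x_i,x_j)^{\beta-1}\le\frac2\beta\,\phi''(s).
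$$
The last step uses (7) and the mean value theorem. Since $B_1=\frac12\int_{-\rho}^\rho V(s)\,ds$, Cauchy–Schwarz and (8) give
$$
\|B_1\|_A^2\le\frac\rho2\int_{-\rho}^\rho\|V(s)\|_A^2\,ds\le\frac{4\rho}\beta\,G . \tag{9}
$$

**The cost of the weight $w$.** Operator monotonicity of the square root gives
$$
\sqrt{1-\rho}\,A^{1/2}\preceq B_0\preceq\sqrt{1+\rho}\,A^{1/2},\qquad-\rho A^{1/2}\preceq B_1\preceq\rho A^{1/2}.
$$
As $\sqrt w\,\rho<1/10$, it follows that $0\prec B_0+sB_1\preceq2A^{1/2}$ for $|s|\le\sqrt w$. Put $\psi(s)=\operatorname{tr}(B_0+sB_1)^{2+2\beta}$. Using (7), the bound $\max(x_i,x_j)^{2\beta}\le x_i^{2\beta}+x_j^{2\beta}$, and $2\beta\le1$, we obtain on this interval
$$
\psi''(s)\le2(2+2\beta)(1+2\beta)\operatorname{tr}\big(B_1^2(B_0+sB_1)^{2\beta}\big)\le24\|B_1\|_A^2 .
$$
Also $\psi(0)=\Phi(B_0^2)\le\Phi(A)$, because $B_0^2+B_1^2=A$.

The matrix $B_0^2+wB_1^2$ is the average of $(B_0\pm\sqrt wB_1)^2$. Convexity of $\Phi$, Taylor's theorem, and (9) therefore give
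$$
\Phi(B_0^2+wB_1^2)\le\tfrac12\big(\psi(\sqrt w)+\psi(-\sqrt w)\big)\le\Phi(A)+12w\|B_1\|_A^2\le\Phi(A)+G .\qquad∎
$$
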